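# On Self-Financing Two-Sided Pricing of Congested Networks: A Sharp Threshold at Throughput Elasticity One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Internet Access Provider (AP) that charges end-users and content providers must cover its cost without knowing what traffic is worth to either side. We ask how much welfare the best such pricing can deliver. We study a network with fixed capacity and a continuum of flows with bounded private values, and allow every scheme that is truthful in dominant strategies and voluntary on each flow. The answer is governed by the elasticity $\epsilon$ of throughput at the efficient operating point. We prove that 1) for every value distribution, a one-parameter tariff is fully efficient and earns a share $1-2\epsilon$ of welfare as profit, so it finances itself when $\epsilon\le1/2$; 2) for every $\epsilon>1/2$, no positive share of efficient welfare can be guaranteed without subsidy if the two sides' values may be correlated; and 3) if they are independent, the best guarantee is $1-\Theta(\epsilon-1/2)$ just above the threshold and $1/2+\Theta((1-\epsilon)^{2/3})$ near $\epsilon=1$. For independent values with log-concave demands, the best guarantee on $[1/2,1]$ is exactly $2\epsilon e^{1/\epsilon-2}$.

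## 1 Introduction

Internet Access Providers (APs) carry traffic that benefits two parties, an end-user and a Content Provider (CP). APs argue that they must bill both in order to pay for their networks. Regulators want to know what this does to welfare. Wang, Ma and Xu [1] brought congestion into this debate. They showed that the best pair of per-unit prices, one for each side, depends on the *elasticity of throughput*: the percentage increase in carried traffic caused by a one percent increase in demand.

Two prices, however, are a narrow instrument. They reject a flow that is precious to its CP whenever the user values it slightly below the user-side price. Paid peering and sponsored data already go beyond them. The underlying question is therefore whether *any* two-sided pricing can use a congested network efficiently and pay for itself, and how much must be lost when none can.

Without congestion this is the bilateral trade problem. There, efficiency generally requires a subsidy [5], and with independent values the best self-financing mechanism can lose half of the welfare, but no more [6]. Congestion adds a source of revenue, because efficiency itself calls for a toll. In this paper we determine when that toll is enough. We keep the fixed capacity and the continuum of small participants of [1], assume bounded values, and consider all schemes that are truthful and voluntary on each flow. Let $\epsilon$ be the elasticity of throughput at the efficient operating point. Our results are as follows.

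- We show that a one-parameter tariff is efficient and divides welfare among users, CPs and the AP in the shares $\epsilon$, $\epsilon$ and $1-2\epsilon$, for every value distribution (Theorem 4.1). In contrast, the best two prices can lose almost all welfare at every $\epsilon\in(0,1)$ (Proposition 4.2).
- We characterize all combinations of welfare and profit that can be guaranteed when values may be correlated (Theorem 5.1). Self-financing obeys a zero-one law: the guaranteed share of efficient welfare is 1 for $\epsilon\le1/2$ and 0 for $\epsilon>1/2$.
- We derive the exact guarantee for independent values with log-concave or power-concave demands (Theorem 5.2).
- For arbitrary independent values, we determine the order of the guarantee at both ends of $[1/2,1]$ (Theorem 5.3). It strictly exceeds the tight uncongested bound $1/2$ whenever $\epsilon<1$. The proof rests on a strengthening of the inequality behind that bound.

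The efficient tariff and the lower bounds of Theorem 5.3 extend to networks with many routes and traffic types (Corollary 6.1).

## 2 Related Work

Our physical model and the elasticity $\epsilon$ come from [1], which extends Rochet and Tirole [2]. These papers, like the net neutrality analysis in [3], use per-unit prices. Gomes and Pavan [4] designed general tariffs for many-to-many matching and identified their threshold structure. Our focus is on how congestion affects the budget of such tariffs.

The tariff of Theorem 4.1 is a Vickrey–Clarke–Groves mechanism, and its accounting follows a known principle. In a continuum, each participant keeps its marginal product, so the budget depends on returns to scale [12]. Related elasticity conditions appear in search theory [13] and in the financing of roads [14]. Yenmez [15] found a different one-half condition for finite trading networks, where publicly known trades finance private ones.

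For uncongested trade with independent values, Liu, Qin, Ren and Wang [6] proved the tight ratio $1/2$. Bei, Li, Wu and Zhou [7] extended it to matching markets through a random contraction with a Beta law. They also showed that an outside subsidy of relative size $\delta$ raises the ratio to $1/2+\Theta(\delta^{2/3})$. Theorem 5.3 builds on their inequality, and on the ironing and the extremal distributions of [6, 7]. It does not follow from their subsidy bound. A subsidy is received whatever the allocation, whereas toll revenue shrinks when traffic is cut to balance the budget.

Also without congestion, [9] gave an upper bound of $2/e$ under monotone hazard rates, and [8] found the exact ratio when only one side has such a rate. That fixed prices, or dominant strategies under correlation, can fail to give constant guarantees is known from [10, 11].

## 3 Macroscopic Network Model

### 3.1 Physical Model

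The AP serves a continuum of flows whose total desirable throughput is normalized to one. Each flow connects a user and a CP, who privately value a unit of its traffic at $v\ge0$ and $w\ge0$. The joint distribution of $(v,w)$ is known and has bounded support. Carrying a unit of traffic costs $c\ge0$. We call $V=v+w-c$ the *net value* and assume $\Pr(V>0)>0$. The model of [1] has independent $v$ and $w$, with demands $\Pr(v\ge p)$ and $\Pr(w\ge q)$.

Under capacity $\mu$, throughput $\lambda$ induces congestion $\Phi(\lambda,\mu)$. An admitted flow then obtains the fraction $g(\lambda)=\rho(\Phi(\lambda,\mu))$ of its desirable throughput, where $\rho$ is the gain function.

**Assumption 3.1.** The function $g:\mathbb R_+\to[0,1]$ is continuous and nonincreasing, with $g(0)>0$. It is continuously differentiable where it is positive.

If a load $x>0$ of flows is admitted, the equilibrium throughput $T(x)$ is the unique solution of $\lambda=xg(\lambda)$. Its elasticity is
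$$\epsilon(x)=\frac{xT'(x)}{T(x)}=\frac1{1+x|g'(T(x))|}\in(0,1].$$
This is the quantity $\epsilon^\lambda$ of [1]. It equals 1 without congestion.

### 3.2 Two-Sided Pricing Schemes

**Definition 3.2.** A *scheme* consists of Borel functions $z,\pi_u,\pi_c$ of the declared values $(v,w)\in\mathbb R_+^2$. They give a flow's expected throughput and the two parties' payments, which are integrable. We require:

1. *Feasibility:* $0\le z\le g(\lambda)$, where $\lambda=\mathbb E[z]$.
2. *Truthful and voluntary participation:* for all $v,v',w$,
$$vz(v,w)-\pi_u(v,w)\ge\max\{0,\ vz(v',w)-\pi_u(v',w)\},$$
and symmetrically for the CP.

The AP realizes $z$ by admitting a flow with probability $z/g(\lambda)$. A single declaration does not affect $\lambda$. Per-unit prices $(p,q)$ are the special case $z=g(\lambda)\mathbf 1\{v\ge p,\,w\ge q\}$. Welfare and profit are
$$W=\mathbb E[Vz],\qquad U=\mathbb E[\pi_u+\pi_c-cz].$$
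A scheme is *self-financing* if $U\ge0$. As in Ramsey pricing, the scheme is chosen for welfare, e.g., by a regulator.

Our benchmark $W^\circ$ is the largest welfare under feasibility alone. Let $G(x)$ be the total net value of the best flows of mass $x$. Then
$$W^\circ=\max_{0\le x\le1}g(T(x))\,G(x)>0.$$
We fix a maximizer $x^\circ$ and write $\lambda^\circ=T(x^\circ)$ and $\rho^\circ=g(\lambda^\circ)$. The *elasticity of the network* is $\epsilon(x^\circ)$. We also write $D(t)=\mathbb E[(V-t)^+]$.

## 4 Structure of Efficient Pricing

The *pivot scheme with toll $t$* gives throughput $\rho^\circ$ to flows with $V>t$ and none to flows with $V<t$. Flows with $V=t$ get a common intermediate amount. Per unit of traffic, the user pays $c+t-w$ and the CP pays $c+t-v$. Each party thus pays the part of cost and toll that the other's value leaves uncovered.

**Theorem 4.1 (Division of Welfare).** *Consider a network of elasticity $\epsilon$, and let $\tau=(1-\epsilon)W^\circ/\lambda^\circ$.*

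*(a) With suitable tie-breaking, the pivot scheme with toll $\tau$ attains $W^\circ$. Users and CPs each obtain total surplus $\epsilon W^\circ$, and the AP's profit is $(1-2\epsilon)W^\circ$.*

*(b) Suppose $(v,w)$ has a positive density on its support $[0,\bar v]\times[0,\bar w]$, with $\bar v,\bar w\le c+\tau$. Then no scheme with almost surely the same throughputs earns more.*

The toll raises $(1-\epsilon)W^\circ$. One party's information rent is exactly what the toll leaves, and the second party's equal rent must be paid out of the toll. The budget therefore balances at $\epsilon=1/2$. The CPs' total payment is the gross value of their traffic minus $\epsilon W^\circ$, which determines whether they pay or are paid on balance.

**Proposition 4.2.** *For every $\epsilon\in(0,1)$ and $\delta>0$, there is a network of elasticity $\epsilon$, with independent values and log-concave demands, in which every pair of per-unit prices yields welfare at most $\delta W^\circ$.*

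**Summary of Implications:** When $\epsilon\le1/2$, efficiency and cost coverage do not conflict. Any welfare loss then comes from the form of the tariff, and under two prices it can be nearly total.

## 5 Limits of Self-Financing Pricing

Let $W^{\rm sf}$ be the supremum of welfare over self-financing schemes. For a class of value distributions, the *guarantee* $\kappa(\epsilon)$ is the infimum of $W^{\rm sf}/W^\circ$ over networks with values in that class and elasticity at most $\epsilon$. By Theorem 4.1, every guarantee equals 1 for $\epsilon\le1/2$.

### 5.1 Arbitrary Values

We first allow correlation, e.g., between a user's interest in some content and the CP's advertising revenue from that user. A pair $(W_0,U_0)$ is *guaranteed at $\epsilon$* if every network of elasticity at most $\epsilon$ has a scheme with $W\ge W_0W^\circ$ and $U\ge U_0W^\circ$.

**Theorem 5.1 (Zero-One Law).** *Let $\epsilon\in(0,1]$ and allow all bounded joint distributions. The pair $(W_0,U_0)$ is guaranteed at $\epsilon$ if and only if*
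$$W_0\le\omega\quad\text{and}\quad U_0\le(1-2\epsilon)\,\omega\qquad\text{for some }\omega\in[0,1].$$
*Moreover, $\kappa_{\rm all}(\epsilon)=1$ for $\epsilon\le1/2$, and $\kappa_{\rm all}(\epsilon)=0$ for $\epsilon>1/2$.*

Theorem 5.1 also settles cost recovery. For $\epsilon\le1/2$, a fixed infrastructure cost of up to $(1-2\epsilon)W^\circ$ can always be recovered with no loss of efficiency. A larger share cannot be guaranteed, however much welfare is sacrificed. For $\epsilon>1/2$, a subsidy $\delta W^\circ$ guarantees exactly the share $\min\{1,\delta/(2\epsilon-1)\}$.

### 5.2 Independent Values with Concave Demands

For $\gamma>0$, a demand is *$\gamma$-concave* if its $\gamma$-th power is concave where it is positive. We use $\gamma=0$ for log-concavity, which covers the increasing hazard rates assumed in [1]. Let $\kappa_\gamma$ be the guarantee for independent values with two $\gamma$-concave demands.

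**Theorem 5.2.** *For $\epsilon\in[1/2,1]$ and $\gamma>0$, with $a=\gamma/(2+\gamma)$,*
$$\kappa_\gamma(\epsilon)=2\epsilon\left(\frac{\epsilon+a(1-\epsilon)}{(1+a)\epsilon}\right)^{1/a},\qquad\kappa_0(\epsilon)=2\epsilon\,e^{1/\epsilon-2}.$$
*In a network of elasticity above $1/2$, these shares are secured by the pivot scheme whose toll is raised until it breaks even.*

### 5.3 Arbitrary Independent Values

Traffic values can be highly skewed, so we next drop all shape restrictions. Let $\kappa_{\rm ind}$ be the guarantee for independent values.

**Theorem 5.3.** *For $\epsilon\in[1/2,1]$,*
$$1-17(2\epsilon-1)\ \le\ \kappa_{\rm ind}(\epsilon)\ \le\ 1-\tfrac14(2\epsilon-1),$$
$$\tfrac12+\tfrac18(1-\epsilon)^{2/3}\ \le\ \kappa_{\rm ind}(\epsilon)\ \le\ \tfrac12+7(1-\epsilon)^{2/3}.$$

Independence thus removes the jump at the threshold. Near $\epsilon=1$, toll revenue improves the worst case by the same order as an outside subsidy of equal size does in [7]. The orders are sharp, but we have not determined $\kappa_{\rm ind}$ exactly on $(1/2,1)$.

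The upper bounds in Theorems 5.2 and 5.3 also hold for subscription tariffs, which need to be truthful and voluntary only on average over a participant's partners (see Lemma A.1). We make no such claim for Theorem 5.1.

**Summary of Implications:** Above the threshold, what a regulator can promise depends on the demands. It is nothing under arbitrary correlation, at least one half under independence, and an explicit function of $\epsilon$ under independence with concave demands.

## 6 General Networks and Evaluation

Suppose there are finitely many routes $i$. Each has its own desirable throughput, cost, value distribution and gain $g_i(\lambda_1,\lambda_2,\dots)\in[0,1]$. Each gain is continuous and nonincreasing in every route's throughput. The AP observes a flow's route, and video and text on the same path may count as different routes.

In an efficient allocation, each active route serves its best flows at full gain, and serves no flow of negative net value. It therefore has a toll $\tau_i\ge0$ that separates served flows from the others. We define $\epsilon=1-\sum_i\tau_i\lambda_i^\circ/W^\circ$, which agrees with Theorem 4.1 for a single link with toll $\tau$.

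**Corollary 6.1.** *The pivot schemes with tolls $\tau_i$ attain $W^\circ$ with total profit $(1-2\epsilon)W^\circ$. If $\epsilon\ge1/2$ and the two values are independent on each route, then $W^{\rm sf}/W^\circ$, under one pooled budget, satisfies both lower bounds of Theorem 5.3.*

On a single link, the threshold can be read from the congestion model. Let $\epsilon^\rho=\phi|\rho'(\phi)|/\rho(\phi)$ at the efficient congestion level $\phi$. Under capacity sharing, $\Phi=\lambda/\mu$, we have $\epsilon\le1/2$ exactly when $\epsilon^\rho\ge1$. Under M/M/1 delay, $\Phi=1/(\mu-\lambda)$, the condition is that utilization $\lambda^\circ/\mu$ is at least $1/(1+\epsilon^\rho)$. The table evaluates the guarantees.

| $\epsilon$ | $\le0.5$ | $0.6$ | $0.75$ | $0.9$ | $1$ |
|---|---|---|---|---|---|
| Independent, concave | 1 | 0.924 | 0.868 | 0.847 | 0.844 |
| Independent, log-concave | 1 | 0.860 | 0.770 | 0.740 | 0.736 |
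| Independent | 1 | $\ge0.567$ | $\ge0.549$ | $\ge0.526$ | 0.5 |
| Arbitrary | 1 | 0 | 0 | 0 | 0 |

## 7 Conclusions

In a congested network with fixed capacity and small participants, a throughput elasticity of one half is the exact boundary up to which efficient two-sided pricing always pays for itself. Beyond it, the worst case collapses under correlated values and declines continuously at the threshold under independent ones. The exact curve for independent values remains open, as do the cases of large CPs and of capacity chosen together with the tariff.

## Appendix: Proofs of Theoretical Results

We begin with the standard rent bound [16] and a way to construct networks.

**Lemma A.1.** *Every scheme satisfies*
$$U\le W-\mathbb E\int_0^vz(v',w)\,dv'-\mathbb E\int_0^wz(v,w')\,dw'.\tag{1}$$
*For independent values, (1) remains true if condition 2 of Definition 3.2 holds only after averaging over the partner's value.*

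**Proof:** The user's surplus is a nonnegative convex function of $v$ with subgradient $z(v,w)$. It is therefore at least $\int_0^vz(v',w)\,dv'$. The CP's surplus is bounded in the same way, and $U$ is $W$ minus both expected surpluses. For independent values, the same argument applies to the averaged surpluses. ∎

**Lemma A.2.** *Fix a value distribution and $\tau>0$ with $x=\Pr(V\ge\tau)\in(0,1)$ and $D=D(\tau)>0$. Let $\epsilon=D/(D+\tau x)$. For every $\rho^\circ\in(\epsilon,1)$, there is a network with these values, elasticity $\epsilon$ and $W^\circ=\rho^\circ(D+\tau x)$.*

**Proof:** Put $\lambda^\circ=\rho^\circ x$ and $\ell(\lambda)=\rho^\circ-\tau(\lambda-\lambda^\circ)/D$, so that $\ell(0)=\rho^\circ/\epsilon>1$. Choose $\delta\in(0,\rho^\circ)$ with $\delta\,\mathbb E[V^+]<\rho^\circ(D+\tau x)$. Take a smooth, strictly decreasing $g$ from $g(0)=1$ to $g(\infty)=0$ that is tangent to $\ell$ at $\lambda^\circ$ and lies strictly below $\max\{\ell,\delta\}$ elsewhere. This is a capacity-sharing network of [1] with $\mu=1$ and $\rho=g$.

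A feasible $z$ with throughput $\lambda$ satisfies both $W\le\tau\lambda+g(\lambda)D$ and $W\le g(\lambda)\mathbb E[V^+]$. Hence $W<\rho^\circ(D+\tau x)$ unless $\lambda=\lambda^\circ$, where the maximum is $\rho^\circ(D+\tau x)$. The elasticity there is $(1+x\tau/D)^{-1}=\epsilon$. ∎

**Proof of Theorem 4.1:** The function $g(T(x))=T(x)/x$ has logarithmic derivative $(\epsilon-1)/x^\circ$ at $x^\circ$. Also $\tau=(1-\epsilon)G(x^\circ)/x^\circ$. Optimality of $x^\circ$ therefore gives $G'_-(x^\circ)\ge\tau$, and $G'_+(x^\circ)\le\tau$ if $x^\circ<1$. Since $G'$ is the decreasing quantile function of $V$, we obtain $\Pr(V>\tau)\le x^\circ\le\Pr(V\ge\tau)$. Consequently,
$$G(x^\circ)=\tau x^\circ+D(\tau),\qquad D(\tau)=\epsilon\,G(x^\circ).\tag{2}$$
Break ties so that the throughput is $\lambda^\circ$. The pivot scheme is then feasible and attains $W^\circ$. A party's surplus on a flow is $(V-\tau)z$, where $V$ is the true net value. Truthful declaration maximizes it and yields $\rho^\circ(V-\tau)^+\ge0$. Each side thus obtains $\rho^\circ D(\tau)=\epsilon W^\circ$, which proves (a).

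In (b), $z=\rho^\circ\mathbf 1\{V>\tau\}$ almost everywhere on the rectangle. Since $c+\tau-w\ge0$ and $c+\tau-v\ge0$, both integrals in (1) equal $\rho^\circ(V-\tau)^+$ almost surely. ∎

**Proof of Proposition 4.2:** For $\gamma>0$, let $v,w$ be independent with demands $(1-p)^{1/\gamma}$ on $[0,1]$, and let $c=1$. Put $d=2/\gamma$, $a=1/(d+1)=\gamma/(2+\gamma)$ and $K=\Gamma(1+d/2)^2/\Gamma(1+d)$. Dirichlet's integral gives, for $t\in[0,1]$,
$$\Pr(V\ge t)=K(1-t)^d,\qquad D(t)=Ka(1-t)^{1/a}.$$
Define $\tau$ by $1-\tau=\epsilon/(\epsilon+a(1-\epsilon))$. Lemma A.2 gives networks of elasticity $\epsilon$ with $\rho^\circ$ arbitrarily close to 1 and
$$W^\circ=\rho^\circ Ka(1-\tau)^{1/a}/\epsilon\ \ge\ \rho^\circ Ka\,e^{1-1/\epsilon}/\epsilon.\tag{3}$$

It suffices to consider prices in $[0,1]$. With $\zeta=2-p-q$, they admit a load of at most $(\zeta/2)^d$, whose average net value is $1-\zeta/(1+\gamma)$. Maximizing over $\zeta$ gives $W\le2^{-d}(1+\gamma)^da\le e^2\,2^{-d}a$. By Stirling's formula, $2^dK\to\infty$ as $\gamma\to0$, so $W/W^\circ\to0$. ∎

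**Proof of Theorem 5.1:** For sufficiency, multiply the throughputs and payments of the efficient pivot scheme by $\omega$. The result is feasible because $g$ is nonincreasing.

For necessity, let $\epsilon<1$, $b=1/\epsilon$, $H>2$ and $c=H^3$. Let $V\in[1,H]$ satisfy $\Pr(V\ge t)=t^{-b}$ on $[1,H]$. Let $v$ be uniform on $[0,c]$ and independent of $V$, and set $w=c+V-v$. Take $\tau=2$ and $x=2^{-b}$. Then $D(\tau)<\tau x/(b-1)$, so Lemma A.2 gives a network of elasticity below $\epsilon$ with $W^\circ\ge\epsilon\,2^{1-b}$.

Given any scheme, define
$$\bar z(t)=\frac1c\int_0^cz(v,c+t-v)\,dv,\qquad J=\int_1^Ht^{-b}\bar z(t)\,dt.$$
Then $W=\mathbb E[V\bar z(V)]\le bJ+H^{1-b}$. We now bound the two rents in (1), conditionally on $V$.

Substituting $w'=c+t-v$ shows that the CP's rent is at least $\int_1^V\bar z(t)\,dt$. For the user's rent, substitute $v'=v-(V-t)$, so that $w=c+t-v'$. For each $t\in[1,V]$, the variable $v'$ covers $[0,c]$ except for an interval of length at most $H$. The user's rent is therefore at least $\int_1^V(\bar z(t)-H/c)\,dt$. Averaging over $V$ yields
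$$U\le W-2J+H^2/c\le(1-2\epsilon)W+2H^{1-b}+1/H.\tag{4}$$

The error terms vanish as $H\to\infty$, while $W^\circ$ stays bounded away from zero and $W/W^\circ\in[0,1]$. For a guaranteed pair, take schemes that meet it and let $\omega$ be a limit point of $W/W^\circ$. Then (4) gives the stated condition. For $\epsilon>1/2$, (4) also forces $W^{\rm sf}\to0$. The case $\epsilon=1$ follows by letting $\epsilon\uparrow1$, since the classes of networks are nested. ∎

**Proof of Theorem 5.2:** We use the Prékopa–Borell–Brascamp–Lieb theorem [17] in the following form. If $f\ge0$ on $\mathbb R^2$ is $\nu$-concave on the convex set $\{f>0\}$, with $\nu\ge0$, then $\int f(t,p)\,dp$ is $\nu/(1+\nu)$-concave in $t$.

*Lower bound.* Extend the demands by 1 to negative prices, which preserves $\gamma$-concavity. By independence,
$$D(t)=\int_{\mathbb R}\Pr(v\ge p)\Pr(w\ge c+t-p)\,dp.$$
The integrand is $\gamma/2$-concave, so $D$ is $a$-concave. Since $D$ is also convex, it is continuously differentiable where positive, with $-D'(t)=\Pr(V\ge t)$.

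Let $M=-D/D'$. For $a>0$, we have $M=aD^a/|(D^a)'|$, so concavity of $D^a$ makes $M(t)+at$ nonincreasing. For $a=0$, the same follows from concavity of $\log D$. Also, $M$ tends to 0 at the top of the support of $V$.

Suppose the network's elasticity is $\epsilon>1/2$. By (2), $\tau/M(\tau)=(1-\epsilon)/\epsilon<1$. Hence there is $t^*>\tau$ with $M(t^*)=t^*$, and $t^*\le(M(\tau)+a\tau)/(1+a)$. The pivot scheme with toll $t^*$ is feasible. Its profit is $\rho^\circ(t^*\Pr(V\ge t^*)-D(t^*))=0$, and its welfare is $2\rho^\circ D(t^*)$.

For $a>0$, the tangent to $D^a$ at $t^*$ gives
$$\frac{D(\tau)^a}{D(t^*)^a}\le1+a\Big(1-\frac\tau{t^*}\Big)\le\frac{(1+a)\epsilon}{\epsilon+a(1-\epsilon)}.$$
For $a=0$, the tangent to $\log D$ gives $D(\tau)/D(t^*)\le e^{2-1/\epsilon}$. Since $W^\circ=\rho^\circ D(\tau)/\epsilon$, the stated shares follow. They equal 1 at $\epsilon=1/2$ and are nonincreasing in $\epsilon$, so they also cover networks of smaller elasticity.

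*Upper bound.* For $\gamma>0$ and $\epsilon<1$, take the network in the proof of Proposition 4.2. Its inverse hazard rates are $\gamma(1-v)$ and $\gamma(1-w)$, so (1) reads $U\le\mathbb E[z(V-\gamma(1-V))]$. Put $\theta=1/(2+\gamma)$ and $t^*=a/(1+a)$. If $U\ge0$, then
$$(1-\theta)W\le(1-\theta)W+\theta U\le(1+a)\,\mathbb E[z(V-t^*)]\le(1+a)D(t^*).$$
As $1+a=2(1-\theta)$, this gives $W^{\rm sf}\le2Ka(1+a)^{-1/a}$. Dividing by the exact value in (3) and letting $\rho^\circ\to1$ gives the formula. These demands are log-concave, so $\gamma\to0$ gives the bound on $\kappa_0$. Letting $\epsilon\uparrow1$ covers $\epsilon=1$. ∎

**The main inequality.** To prove Theorem 5.3 we pass to ranks. Let $p,q:(0,1]\to\mathbb R$ be bounded, nonincreasing and left-continuous. A *region* is a set $E\subset(0,1)^2$ that is closed under decreasing either coordinate. Let $|E|$ be its area, $m_E(n)$ its row lengths and $n_E(m)$ its column lengths. Define
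$$\mathcal G(E)=\iint_E(p(m)+q(n)),\qquad\Pi(E)=\int_0^1m_E\,p(m_E)\,dn+\int_0^1n_E\,q(n_E)\,dm.$$
Empty rows and columns contribute zero here and below. For $\alpha>0$, put
$$s=\frac1{1+\alpha},\qquad\theta=1-s,\qquad\mathrm B_s=\int_0^1(\omega(1-\omega))^{-\theta}d\omega,\qquad k_\alpha=\frac\alpha4\,2^{-1/\alpha}.$$

**Lemma A.3.** *If $p(m)+q(n)\ge\tau$ on a region $A$, then*
$$\mathrm B_s\,\sup_E\big[s\,\mathcal G(E)+\theta\,\Pi(E)\big]\ \ge\ \mathcal G(A)+k_\alpha\,\tau^+|A|.$$

Without its last term, this is the inequality of [7]. We obtain that term by measuring the slack in the inequality.

**Proof:** A tilde denotes the corresponding object with the two sides exchanged.

*Step 1: ironing.* Let $P(m)=\int_0^mp$ and $R(m)=sP(m)+\theta mp(m)$. Then $R$ is upper semicontinuous on $[0,1]$. Let $\bar R$ be its least concave majorant, which is continuous with $\bar R(0)=0$. Let $\xi$ be the left derivative of $\bar R$, and let $\eta=\tilde\xi$.

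Take $E=\{\xi(m)+\eta(n)>0\}$. Each $m_E(n)$ is the smallest maximizer of $\bar R(m)+\eta(n)m$, so $R=\bar R$ there. The same holds for columns. Hence
$$s\,\mathcal G(E)+\theta\,\Pi(E)=\int_0^1R(m_E)\,dn+\int_0^1\tilde R(n_E)\,dm=\iint(\xi+\eta)^+=:L.$$

*Step 2: layers.* For real $t$, let $m_t=|\{\xi>t\}|$ and $n_t=|\{\eta>-t\}|$, so that $L=\int m_tn_t\,dt$. On the whole quadrant $(0,\infty)^2$, define
$$X_t(m)=\min\{1,(m_t/m)^{1/\theta}\},\qquad Y_t(n)=\min\{1,(n_t/n)^{1/\theta}\},\qquad h_t=X_t+Y_t-1.$$
The positive part $h_t^+(m,n)$ is the measure of those $\omega\in(0,1)$ with $m\omega^\theta<m_t$ and $n(1-\omega)^\theta<n_t$. Therefore
$$\iint_{(0,\infty)^2}h_t^+=\mathrm B_s\,m_tn_t.\tag{5}$$
For $m,n<1$, put $\bar p(m)=\int_0^1\xi(m\omega^\theta)\,d\omega$, and define $\bar q$ from $\eta$ in the same way. Averaging the identity $y+y'=\int(\mathbf 1\{y>t\}+\mathbf 1\{y'>-t\}-1)\,dt$ gives
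$$\bar p(m)+\bar q(n)=\int h_t(m,n)\,dt.\tag{6}$$

*Step 3: slack from ironing.* Differentiating $\omega^sP(m\omega^\theta)$ in $\omega$ shows that $P(m)=\int_0^1\omega^{-\theta}R(m\omega^\theta)\,d\omega$. By Fubini's theorem, $\int_0^m\bar p$ is the same integral with $\bar R$ in place of $R$. Thus
$$I(m):=\int_0^m(\bar p-p)=\frac1\theta\,m^{-1/\alpha}\int_0^mu^{1/\alpha-1}\big(\bar R(u)-R(u)\big)\,du.$$
So $I\ge0$, and $m^{1/\alpha}I(m)$ is nondecreasing. Put $f(m)=I(m)/(\alpha m)$. Since $1/\theta=1+1/\alpha$, the function $m^{1/\theta}f(m)$ is nondecreasing. Also $I'\ge-f$ almost everywhere, that is,
$$p\le\bar p+f.\tag{7}$$
By (6) and the definition of $I$,
$$\int dt\iint_Ah_t^+\ \ge\ \mathcal G(A)+\alpha\int_0^1m_Af(m_A)\,dn+\alpha\int_0^1n_A\tilde f(n_A)\,dm.\tag{8}$$

*Step 4: slack outside $A$.* For $n<n_t$, the half-line $m>\max\{m_t,m_A(n)\}$ lies outside $A$. On it, $h_t=(m_t/m)^{1/\theta}$. The integral of $h_t$ along this half-line is at least $\alpha\,m_A(n)X_t(m_A(n))$. The corresponding vertical half-lines have $m<m_t$, so they are disjoint from the horizontal ones. Define
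$$F(m,n)=f(m)+\int X_t(m)\mathbf 1\{n<n_t\}\,dt,\qquad S=\int_0^1m_A(n)\,F(m_A(n),n)\,dn,$$
and symmetrically $\tilde F(m,n)=\tilde f(n)+\int Y_t(n)\mathbf 1\{m<m_t\}\,dt$ and $\tilde S$. Integrating (5) over $t$, and adding the half-lines to (8), we obtain
$$\mathrm B_sL\ge\mathcal G(A)+\alpha(S+\tilde S).\tag{9}$$
This proves the lemma when $\tau\le0$ or $|A|=0$.

*Step 5: the slack covers the toll.* Let $\tau>0$, $|A|>0$ and $\sigma=2^{-\theta}$. We always have $h_t\le\min\{X_t,Y_t\}$. If $h_t>0$, then $Y_t>1/2$ or $X_t>1/2$. Hence
$$h_t(m,n)\le X_t(m)\mathbf 1\{\sigma n<n_t\}+Y_t(n)\mathbf 1\{\sigma m<m_t\}.$$
With (6) and (7), almost every point of $A$ satisfies $F(m,\sigma n)+\tilde F(\sigma m,n)\ge\tau$. One of these two terms is at least $\tau/2$.

Suppose $(m,n)\in A$ and $F(m,n')\ge\tau/2$, where $n'=\sigma n$. We have $m\le m_A(n')$, and $m^{1/\theta}F(m,n')$ is nondecreasing in $m$. It follows that
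$$m\le m_A(n')\,\big(2F(m_A(n'),n')/\tau\big)^\theta.$$
By Hölder's inequality, the area of all such points is at most
$$2^\theta\int_0^1m_A^{\,s}\,\big(2m_AF(m_A,n')/\tau\big)^\theta dn'\ \le\ |A|^s(4S/\tau)^\theta.$$
Adding the symmetric bound gives
$$|A|\le|A|^s(4/\tau)^\theta(S^\theta+\tilde S^\theta)\le|A|^s(4/\tau)^\theta\,2^s(S+\tilde S)^\theta.$$
Thus $S+\tilde S\ge2^{-1/\alpha}\tau|A|/4$, and (9) completes the proof. ∎

**Proof of Theorem 5.3:** *Regions are implementable.* Let $p(m)=\sup\{y:\Pr(v\ge y)\ge m\}$, and let $q$ be the corresponding function for $w$, minus $c$. Give a declared user value $y$ a rank drawn uniformly between $\Pr(v>y)$ and $\Pr(v\ge y)$, and do the same for CPs. Truthful ranks $(m,n)$ are then independent and uniform, and $V=p(m)+q(n)$ almost surely.

Given a region $E$, take the interior of its downward closure relative to $[0,1)^2$. This changes only a null set and at most countably many row and column lengths. Serve a flow at throughput $\rho^\circ$ when its ranks lie in this set. Charge each party, per unit, the infimum of the declarations at which it would be served.

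This rule is monotone, so it is truthful and voluntary. A user declaring less than $p(m_E(n))$ has rank at least $m_E(n)$ and is not served. The user's charge is therefore at least $p(m_E(n))$, and similarly the CP's is at least $q(n_E(m))+c$. The rule has throughput $\rho^\circ|E|$, welfare $\rho^\circ\mathcal G(E)$ and profit at least $\rho^\circ\Pi(E)$. Any finite mixture of regions with mean area at most $x^\circ$ is thus a scheme.

*Duality.* The schemes with $z\le\rho^\circ$ and $\mathbb E[z]\le\lambda^\circ$ form a convex set. Let $\Lambda(\alpha)$ be the supremum of $W+\alpha U$ over this set. One of its members has $U>0$: post prices with sum above $c$ and positive demand, and scale down the throughput. Lagrange duality gives $W^{\rm sf}\ge\inf_{\alpha\ge0}\Lambda(\alpha)$. For a network of elasticity at most $\epsilon$, the efficient pivot scheme shows that
$$\Lambda(\alpha)\ge(1-\alpha(2\epsilon-1))\,W^\circ.\tag{10}$$

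For a second bound, let $\alpha>0$. Let $A$ consist of the points where $p+q>\tau$, together with those where $p+q=\tau$ and $m\le m_0$. Choose $m_0$ so that $|A|=x^\circ$. Then $A$ is a region with $\mathcal G(A)=G(x^\circ)$. Dualizing the constraint on mean area, which the empty region satisfies strictly, gives
$$\frac{s\Lambda(\alpha)}{\rho^\circ}\ge\inf_{\nu\ge0}\Big\{\nu x^\circ+\sup_E\big[s\,\mathcal G(E)+\theta\,\Pi(E)-\nu|E|\big]\Big\}.$$
Apply Lemma A.3 with $q-\nu$ and $\tau-\nu$. The expression in braces, multiplied by $\mathrm B_s$, is at least
$$G(x^\circ)+(\mathrm B_s-1)\nu x^\circ+k_\alpha(\tau-\nu)^+x^\circ\ \ge\ G(x^\circ)+k_\alpha\tau x^\circ,$$
because $\mathrm B_s-1\ge1/s-1=\alpha\ge k_\alpha$. With $r=1-\epsilon$ and $\beta_s=1/(s\mathrm B_s)$, we conclude that
$$\Lambda(\alpha)\ge\beta_s\,(W^\circ+k_\alpha\tau\lambda^\circ)\ge\beta_s(1+k_\alpha r)\,W^\circ.\tag{11}$$
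The product formula for the Gamma function gives
$$2\beta_s=\frac{\Gamma(1+2s)}{\Gamma(1+s)^2}=\prod_{j\ge1}\Big(1+\frac{s^2}{j(j+2s)}\Big)\in\Big[1+\tfrac34s^2,\ e^{\pi^2s^2/6}\Big].\tag{12}$$

*Lower bounds.* We have $\Lambda(0)\ge W^\circ$. For $0<\alpha<1$, (11) and (12) give $\Lambda/W^\circ\ge\frac12+\frac3{32}\ge\frac12+\frac18r^{2/3}$, since $r\le1/2$. For $\alpha\ge1$, we have $k_\alpha\ge\alpha/8$ and $\alpha\ge1/(2s)$. Therefore
$$\frac{\Lambda(\alpha)}{W^\circ}\ge\frac12+\frac{3s^2}8+\frac{\alpha r}{16}\ge\frac12+\frac{3s^2}8+\frac r{32s}\ge\frac12+\frac{3^{4/3}}{32}\,r^{2/3},\tag{13}$$
where the last step is the AM–GM inequality. As $3^{4/3}>4$, this proves the second lower bound.

The first lower bound follows from the second if $2\epsilon-1\ge1/34$. Otherwise $r>33/68$. Then the first inequality in (13) gives $\Lambda(\alpha)\ge W^\circ$ for $\alpha\ge17$, and (10) covers $\alpha\le17$.

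*Upper bounds.* We have $\kappa_{\rm ind}\le\kappa_0$. The function $\kappa_0$ is convex on $[1/2,1]$, with end values $1$ and $2/e<3/4$. This gives the first upper bound.

For the second, let $r>0$ and $s=(2r)^{1/3}$. It suffices to show $\kappa_{\rm ind}\le\frac12+4s^2$, which is trivial if $s^2>1/8$. Otherwise put $\theta=1-s$, $\tau=s^{2/s}$, $N=\tau^{-\theta}$ and $c=1$. Let $u,u'$ be independent and uniform on $(0,N]$, and set $v=\min\{1,u^{-1/\theta}\}$ and $w=\min\{1,u'^{-1/\theta}\}$.

Each value has an atom $1/N$ at 1, and inverse hazard rate $y/\theta$ at $y\in[\tau,1)$. By (1), every scheme satisfies
$$sW+\theta U\le\mathbb E\big[z(\mathbf 1\{v=1\}+\mathbf 1\{w=1\}-1)\big]\le N^{-2}.$$
Hence $W^{\rm sf}\le N^{-2}/s$.

Let $x=\Pr(V\ge\tau)$, so that $1/N\le x<1$. As a function of $(u,u')$, $V$ is the function $h$ of (5) with $m_t=n_t=1$. The set $\{h\ge\tau\}$ lies in $(0,N]^2$. Where $0<h<\tau$, the smaller coordinate is below 2, and $h$ is at most the larger coordinate raised to the power $-1/\theta$. The integral of $h$ over this set is thus at most
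$$4\int_0^\infty\min\{\tau,u^{-1/\theta}\}\,du=4\tau^s/s=4s.$$
By (5), $\mathrm B_s-4s\le N^2G(x)\le\mathrm B_s$. By (12), $2-4s^2\le s\mathrm B_s\le2$. It follows that $\tau x/G(x)\ge\tau^s/\mathrm B_s\ge s^3/2=r$.

Lemma A.2 now gives networks of elasticity at most $\epsilon$ with $\rho^\circ\to1$. Therefore
$$\kappa_{\rm ind}(\epsilon)\le\frac1{s\mathrm B_s-4s^2}\le\frac1{2-8s^2}\le\frac12+4s^2\le\frac12+7r^{2/3}.$$
The case $r=0$ follows because $\kappa_{\rm ind}$ is nonincreasing. ∎

**Proof of Corollary 6.1:** Let $W_i^\circ$ and $\rho_i^\circ$ be the welfare and gain of route $i$ in the efficient allocation. Its pivot scheme leaves each side $W_i^\circ-\tau_i\lambda_i^\circ$, and so earns $2\tau_i\lambda_i^\circ-W_i^\circ$. Summing over routes gives the first claim, and also (10).

Any collection of route schemes with $z_i\le\rho_i^\circ$ and throughputs at most $\lambda_i^\circ$ is jointly feasible, because the gains are nonincreasing. The first inequality in (11) uses only independence and the threshold form of the allocation. It therefore holds on each active route, and summing gives (11) for the network. The rest of the lower-bound proof uses only duality and (10)–(12). ∎
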